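# The Price of Not Reusing Semantic State: Tight Bounds for Hierarchical Categorization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a text column exceeds one context window, an analytical agent can find its main topic in two ways. It can merge short local category lists up a tree, or it can fix one vocabulary and reuse it on every chunk. We determine how much data the first method needs. In our model, a call compares up to $n$ items perfectly and passes on $r$ of them, and category names can be matched only inside a call. There are $m$ categories, and the leading one is ahead by a factor $1+\varepsilon$. With reuse, about $m/\varepsilon^2$ rows suffice. Without reuse, the best adaptive tree of depth $d$ needs

$$
\frac{m}{\varepsilon^2}\Big(\frac mr\Big)^{h}n^{o(1)}
$$

rows, where $h\ge0$ is the least integer with $\max(1,n/m)\,(nd/m)^h\ge\varepsilon^{-2}$. We prove matching upper and lower bounds for polynomially related parameters, away from the points where $h$ jumps. If $m$ exceeds $nd$ by a polynomial factor, the requirement becomes $n^{\Theta(\log(\varepsilon^{-1}\log n))}$. This is superpolynomial even when the main topic is twice as frequent as every other.

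## 1 Introduction

Finding the most frequent value of a structured column is routine, because equal values have equal keys. A text column has no such keys. In a table of support tickets, one chunk may report "charged twice" and another "duplicate payment", and it takes a further model call to recognize them as one issue. Since every call has a bounded input and output, even counting becomes a planning problem.

Xie et al. (2026) organize this work around two semantic atoms. Categorization turns a column into a list of categories, and Tagging labels each row, possibly against such a list. For large inputs, their Categorization keeps $r$ candidates from each chunk of $n$ rows and consolidates the candidates in one call. Their design leaves two questions open.

The first question concerns scale. Once the local lists no longer fit in one call, their implementation rejects the input. The natural remedy is to consolidate in several stages. What do those stages lose, and how large must $r$ be?

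The second question concerns reuse. Their central proposal is that semantic outputs should remain available to later steps. They support it with a comparison of complete systems, and they note that this comparison does not isolate the effect of the interface. Is reuse ever necessary, or could a sufficiently good reducer do without it?

We answer both questions for the task of finding the most frequent category. We give the reducer a perfect model, exact counts, unlimited numerical memory, and an adaptive planner. Each intermediate list, however, may enter only one later call. Different branches of the resulting tree cannot agree on which categories to track, and we show that the loss from this disagreement compounds.

Our contributions are:

**1. The exact exponent for reduction trees.** Theorem 1 gives the number of rows needed as a function of window, retention, depth, vocabulary size, and margin.

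**2. A superpolynomial regime.** Theorem 2 shows that no table of polynomial size is enough when the vocabulary is polynomially larger than window times depth.

**3. A separation due to reuse.** Proposition 3 shows that a reused vocabulary avoids both losses at depth one.

## 2 Related Work

### 2.1 Semantic Pipelines and Bounded Context

LOTUS (Patel et al., 2025) and DocETL (Shankar et al., 2025) aggregate long inputs by hierarchical or sequential reduction. The preservation theorem of Xie et al. (2026) is a sufficient condition for one reducer with canonical category identifiers. It gives no lower bound and does not treat further stages.

Liu, Kong, and Pei (2026) analyze majority trees of bounded-context agents on binary tasks. Tirmazi et al. (2026) relate one step of context compaction to one-way communication and leave repeated compaction open. Our calls resemble their selection-based compaction, applied repeatedly and with free numerical annotations.

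### 2.2 Summaries and Distributed Inference

The counters of Misra and Gries (1982) can be merged along any tree with additive frequency error $1/(r+1)$ (Agarwal et al., 2013). For nearly uniform categories, this guarantee identifies the leader only when $r$ is of order $m/\varepsilon$, whereas we study $r\ll m$. Demaine, López-Ortiz, and Munro (2002) hold sampled candidates and count them along a stochastic stream. Our upper bound applies that idea recursively.

Lower bounds for finding one biased coordinate (Shamir, 2014; Braverman et al., 2016) allow arbitrary messages and yield a single factor of dimension over message length. Our messages are more restricted, and the corresponding factor is paid $h$ times. Kanoria and Montanari (2011) establish a different compounding loss, for binary hypotheses and finite message alphabets on regular trees.

### 2.3 Same-Category Queries

Our calls are the strong subset queries of Black, Mazumdar, and Saha (2025). Shah et al. (2020) estimate a mode from pairwise queries. Both works allow unlimited reuse of representatives. Devanny, Goodrich, and Jetviroj (2016) limit each element to one comparison per round, but study the rounds needed to recover the whole partition. In plurality dynamics (Becchetti et al., 2017; d'Amore et al., 2026), many agents may read the same opinion. We know of no earlier tight bound on the data needed without such copying.

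## 3 Semantic Calls and Their Composition

### 3.1 Rows, Lists, and Calls

A table has $N$ rows whose hidden categories are drawn independently from an unknown distribution $p$ on at most $m$ categories. The leading category, numbered 1 in the analysis, satisfies

$$
p_1\ge(1+\varepsilon)p_j\quad(j\ne1),\qquad 0<\varepsilon\le1 .
$$

In particular, $p_1\ge1/m$.

A **list** is a nonempty set of at most $r$ rows. A row in a list stands for a name of its category. Initially, each row is a list of depth zero.

A **call** takes lists with at most $n$ rows in total and shows the planner which of these rows share a category. The planner then selects at most $r$ of them as the output list. Its depth is one more than the largest input depth.

The planner may be randomized, has unlimited computation, and remembers all results. It chooses calls adaptively and may abandon lists. Counts, ranks, and confidence scores therefore cost nothing.

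### 3.2 From Calls to Plans

A plan is a **reduction tree** if every list enters at most one call. It succeeds if it finally names a row of category 1 from a list that has not been consumed. A plan **with reuse** may supply a list to any number of calls, and may name any row.

Chunking followed by consolidation is a tree of depth two. A pilot sample can be added to the last call by doubling $n$. Balanced hierarchies and sequential folds are also trees. Tagging many chunks against one vocabulary is a plan with reuse.

Let $N_{\rm tree}$ be the least $N$ for which some reduction tree of depth at most $d$ succeeds with probability at least $2/3$ for every admissible $p$. We let $n\to\infty$ with

$$
m=n^{\mu+o(1)},\quad r=n^{\rho+o(1)},\quad d=n^{\delta+o(1)},\quad \varepsilon^{-2}=n^{\eta+o(1)},
$$

where $0\le\rho<\min(1,\mu)$ and $\delta,\eta\ge0$ are fixed. Write $\ell=\lceil\log^2n\rceil$ and assume $d\ge\ell$. The lower bounds then apply to shallower trees as well.

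## 4 The Cost of Large-Scale Categorization

### 4.1 The Exact Exponent

**Theorem 1 (Cost of reduction).** *Suppose $\mu<1+\delta$, and put*

$$
H=\frac{\eta-(1-\mu)_+}{1+\delta-\mu},\qquad h=\max(0,\lceil H\rceil).
$$

*Unless $H$ is a nonnegative integer,*

$$
N_{\rm tree}=\frac m{\varepsilon^2}\Big(\frac mr\Big)^h n^{o(1)}. \tag{1}
$$

*The lower bound holds for every $H$. If $N$ is smaller than (1) by a factor $n^{\Omega(1)}$, every tree of depth at most $d$ has success probability $o(1)$ on*

$$
p_1=\frac{1+\varepsilon}{m+\varepsilon},\qquad p_2=\dots=p_m=\frac1{m+\varepsilon}. \tag{2}
$$

The formula counts stages. A name meets at most $nd$ other names on its way up the tree, and about $nd/m$ of them match it. One stage thus multiplies the evidence attached to a name by $nd/m$. It also discards all but a fraction $r/m$ of the evidence it receives. The final call gains a further factor $\max(1,n/m)$ without this loss, because it needs to return only the winner. Appendix A proves that no adaptive choice of merges or retained names does better.

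### 4.2 Larger Vocabularies

**Theorem 2 (Superpolynomial regime).** *If $\mu>1+\delta$, then*

$$
N_{\rm tree}=n^{\Theta(\log(\varepsilon^{-1}\log n))}.
$$

*The lower bound holds for every plan in which each row enters at most $d$ calls, even with no limit on $r$.*

For $\varepsilon=1$, the requirement is $n^{\Theta(\log\log n)}$ rows. Appendix B proves the lower bound.

**Proposition 3 (Reuse).** *In both regimes, a plan with reuse succeeds with probability $1-o(1)$ at depth one using $O(\ell m/\varepsilon^2)$ rows.*

### 4.3 Consequences for Planning

The table shows the costs for $m=n^{0.9}$, $\varepsilon^{-2}=n^{0.46}$, and constant $r$, omitting factors $n^{o(1)}$.

| Plan | Depth | $h$ | Rows |
|---|---|---|---|
| Reused vocabulary | $1$ | – | $n^{1.36}$ |
| Best tree | $n^{0.3}$ or any larger power | 1 | $n^{2.26}$ |
| Best tree | $n^{0.1}$ | 2 | $n^{3.16}$ |
| Best tree | polylogarithmic | 4 | $n^{4.96}$ |

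**Retention.** When $h\ge1$, equation (1) identifies the smallest sufficient retention as $r=m\,(m/(N\varepsilon^2))^{1/h}n^{o(1)}$, within the stated parameter range.

**Requests.** A tree with $Q$ calls reads at most $nQ$ rows. It therefore needs $Q\ge(N_{\rm tree}-1)/n$ calls, however large the table is.

**Fixed tables.** If $N\ge\ell m/\varepsilon^2$, then with probability $1-o(1)$ category 1 leads a table drawn from (2) by a factor $1+\varepsilon/2$. Given its counts, that table is in random order. By averaging, the lower bounds also apply to fixed tables with this margin that are shuffled before processing.

**Top-$k$.** The lower bounds extend to any fixed $k$. Mix in $k-1$ dummy categories of probability $1/(2k)$ each. A planner that knows the dummies can simulate a top-$k$ plan and return its one remaining answer.

## 5 Large-Scale Execution Plans

We use one consequence of the Chernoff bound.

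**Counting fact.** Let $s\ge\ell m/\varepsilon^2$, and consider polynomially many counts, each distributed as $\mathrm{Bin}(s,p_j)$ for some $j$. With probability $1-o(1)$, exactly those with $j=1$ exceed $(1-\varepsilon/4)sp_1$. Indeed, $p_j\le(1-\varepsilon/2)p_1$ for $j\neq 1$, so each error has probability $\exp(-\Omega(\varepsilon^2sp_1))=e^{-\Omega(\ell)}$.

### 5.1 Tagging with a Shared Vocabulary

**Proof of Proposition 3.** Take $\ell m$ rows as a vocabulary. They include category 1 with probability at least $1-e^{-\ell}$. Take $s=\lceil\ell m/\varepsilon^2\rceil$ further rows for counting. Split both sets into blocks of at most $n/2$ rows, and make one call for each vocabulary block and counting block. Return the vocabulary row with the most matches. The counting fact completes the proof. ∎

This is the discover-then-assign pattern of Xie et al. (2026). When the vocabulary fits in one block, it is the only thing reused.

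### 5.2 Recursive Folds

**Proof of the upper bound in Theorem 1.** If $H<0$, then $\lceil\ell m/\varepsilon^2\rceil\le n$ and one call suffices. Otherwise $0<H<h$. Put $d'=\lfloor(d-1)/h\rfloor$, and choose integers $k_0,\dots,k_h$ such that:

- $\ell\le k_i\le nd'/(40m)$ for $1\le i\le h$;
- $\ell\le k_0\le n/(10m)$ if $\mu<1$, and $k_0=1$ otherwise;
- $\ell\varepsilon^{-2}\le k_0k_1\cdots k_h\le\varepsilon^{-2}n^{o(1)}$.

This is possible because $0<\eta<(1-\mu)_++h(1+\delta-\mu)$.

A *fold* takes $r$ fresh rows as *anchors* and carries them through a chain of at most $d'$ calls. Since $r=o(n)$, it can compare the anchors with lists containing $nd'/2$ rows in total.

A stage-1 list is the output of a fold over $mk_1$ fresh rows. Each anchor receives its number of matches as its count. For $i\ge2$, a stage-$i$ list is the output of a fold over $\lceil8k_im/r\rceil$ lists of stage $i-1$. If an anchor finds its category, with a count, in at least $k_i$ of these lists, it receives the sum of one count from each of the first $k_i$. Otherwise it receives no count.

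Build $\lceil8\max(k_0,\ell)m/r\rceil$ lists of stage $h$. If $\mu<1$, they fit in one final call, which sums $k_0$ counts per category by the same rule. If $\mu\ge1$, make no further call. In either case, return a row with the largest final count. The depth is at most $hd'+1\le d$, and the number of rows is $O(\ell m\,k_0\cdots k_h\,(m/r)^h)$.

Each list independently has an anchor of category 1 with probability at least $r/(2m)$. By Chernoff and union bounds, with probability $1-o(1)$ every group of input lists contains enough such anchors. By induction on the stage, category 1 then receives a final count.

Which counts are summed depends only on the anchors' categories. Given those categories, each final count for category $j$ is $\mathrm{Bin}(mk_0\cdots k_h,p_j)$. The counting fact applies. ∎

### 5.3 Repeated Pairing

**Proof of the upper bound in Theorem 2.** We use the classical pairing step from majority finding. Fresh rows have level zero. To produce a row of level $i+1$, compare fresh pairs of level-$i$ rows until a pair matches, and keep one member.

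The category of a level-$i$ row has law proportional to $p_j^{2^i}$. Each pair matches with probability at least $1/m$, so such a row costs at most $(2m)^i$ rows in expectation. Take $i=\lceil\log_2(3\varepsilon^{-1}\log m)\rceil\le d$. The error probability is at most $m(1+\varepsilon)^{-2^i}\le1/m$. By Markov's inequality, $10(2m)^i$ rows suffice. ∎

## 6 Discussion, Limitations, and Conclusion

Reuse changes the amount of data that Categorization needs. A shared vocabulary makes all chunks collect evidence about the same categories. In a tree, each branch chooses its categories separately, and even a perfect model cannot repair the mismatch. When many categories are nearly tied and the local lists overflow one reducer, the results favor Tagging against a shared vocabulary over adding reduction stages.

The main assumption is that a name denotes one category and can be matched with another name only inside a call. If every chunk can compute a canonical key, a shared hash can coordinate the branches, and our lower bounds do not apply. Embeddings and names covering several categories may give partial coordination, which we do not analyze.

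The results are asymptotic and worst-case over distributions. They do not predict a failure at the scales tested by Xie et al. (2026), where one reducer suffices. The factors $n^{o(1)}$, the integer values of $H$, and the boundary $\mu=1+\delta$ remain open.

## References

- Agarwal, Cormode, Huang, Phillips, Wei, and Yi. Mergeable summaries. *ACM TODS*, 2013.
- Becchetti, Clementi, Natale, Pasquale, Silvestri, and Trevisan. Simple dynamics for plurality consensus. *Distributed Computing*, 2017.
- Black, Mazumdar, and Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.
- Braverman, Garg, Ma, Nguyen, and Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- d'Amore, D'Archivio, Giakkoupis, Giroire, and Natale. DejaVu: A minimalistic mechanism for distributed plurality consensus. arXiv:2604.03648, 2026.
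- Demaine, López-Ortiz, and Munro. Frequency estimation of Internet packet streams with limited space. *ESA*, 2002.
- Devanny, Goodrich, and Jetviroj. Parallel equivalence class sorting. arXiv:1605.03643, 2016.
- Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Kanoria and Montanari. Subexponential convergence for information aggregation on regular trees. arXiv:1104.2939, 2011.
- Liu, Kong, and Pei. Phase transition for budgeted multi-agent synergy. arXiv:2601.17311, 2026.
- Misra and Gries. Finding repeated elements. *Science of Computer Programming*, 1982.
- Patel et al. Semantic operators and their optimization. *PVLDB* 18(11), 2025.
- Shah, Choudhury, Karamchandani, and Gopalan. Sequential mode estimation with oracle queries. *AAAI*, 2020.
- Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
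- Shankar et al. DocETL: Agentic query rewriting and evaluation for complex document processing. *PVLDB* 18(9), 2025.
- Sleator and Tarjan. A data structure for dynamic trees. *JCSS*, 1983.
- Tirmazi, Markelon, Bishop, and Mitzenmacher. Context compaction theory. arXiv:2608.01326, 2026.
- Xie, Li, Ding, Zhou, Han, and Zhang. Semantic atoms for scalable text analysis in data analytics in the era of LLM-based agents. arXiv:2610.34860, 2026.

## Appendix A. The Lower Bound in Theorem 1

Fix distribution (2). By averaging, we may take the planner to be deterministic. We introduce an *observer* that runs the planner, sees additional information, and sometimes halts. We count every halt as a success for the planner. The *history* is everything the observer has seen.

The observer groups calls along paths, as in the heavy-path decomposition of Sleator and Tarjan (1983). We construct a potential that barely grows within a group and that bounds the probability of halting. Throughout, $n$ is large, so $r\le m/2$.

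### A.1 Posterior Records

A **record** is a set of slots. Each slot is a class of rows known to share a category, and different slots of a record have different categories. Slot $a$ has a hidden label $y_a\in[m]$ and a known score $x_a\in[-\infty,\infty)$.

We maintain the following invariant. Given the history, the labelings of the current records are independent, and each has law

$$
\Pr(y)\ \propto\ \exp\Big(\sum_{a:\,y_a=1}x_a\Big)\quad\text{on injective labelings }y. \tag{3}
$$

Initially, each row is a record with one slot of score $\log(1+\varepsilon)$.

**Lemma A.1.** *The following operations preserve the invariant.*

1. ***Merge** two records. Reveal which slots have equal labels, identify them, and add their scores.*
2. ***Restrict** a record to a set $K$ of at most $r$ slots. Let $X_j$ be the score of the slot labeled $j$, or $0$ if there is none. Subtract $b$ from each kept score, where $e^b$, assumed positive, is the average of $e^{X_j}$ over the labels not used by $K$.*
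3. ***Test** a slot. Reveal whether its label is 1. If so, halt. Otherwise set its score to $-\infty$.*

**Proof.** Given the equalities revealed by a merge, pairs of labelings correspond bijectively to injective labelings of the merged slots, and their weights multiply.

For a restriction, $b$ depends only on the scores. Every labeling of $K$ has the same number of extensions. If it assigns label 1 to slot $a$, all its extensions have weight $e^{x_a}$. Otherwise a uniform extension assigns label 1 to each discarded slot with probability $1/(m-|K|)$, so its mean weight is $e^b$. Dividing by $e^b$ gives (3).

A negative test sets the weight of the excluded labelings to zero. ∎

Call a record **closed** if it has at most $r$ slots and all its scores are at most 1. In a closed record,

$$
\pi_a:=\Pr(y_a=1)=\frac{e^{x_a}}{mz},\qquad z=1+\frac1m\sum_{a'}(e^{x_{a'}}-1)\ge\frac12 .
$$

Every other label has probability $(1-\pi_a)/(m-1)$. Hence

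$$
\Pr(y_a=j)\le 6/m\quad\text{for every }j. \tag{4}
$$

Write $\|x\|=\min(|x|,1)$. This function is subadditive, and $|e^x-1|\le2\|x\|$ for $x\le1$. Therefore

$$
|m\pi_a-1|\le4\|x_a\|+\frac4m\sum_{a'}\|x_{a'}\|. \tag{5}
$$

### A.2 The Potential

Fix a small constant $\gamma\in(0,(\mu-\rho)/2)$ and a large constant $\kappa$. Set

$$
q=n^{-\gamma},\qquad g=\frac{2nd}{qm},\qquad G=\frac{q^2m}{r},\qquad P=2+h\kappa .
$$

Both $g$ and $G$ exceed 1. For $u\ge0$, define

$$
\varphi(u)=\Big(\frac u\varepsilon\Big)^2\prod_{i=0}^{h-1}\min\Big\{G,\ \max\Big\{1,\Big(\frac{u}{\varepsilon g^{i/2}}\Big)^\kappa\Big\}\Big\}.
$$

This is a quadratic multiplied by $h$ steps of height $G$. It is continuous, $\varphi(\varepsilon)=1$, and $\varphi(u)/u^2$ is nondecreasing. Moreover,

$$
\varphi(cu)\le c^P\varphi(u)\quad(c\ge1),\qquad \varphi(\sqrt g\,u)\le gG\,\varphi(u). \tag{6}
$$

For the second inequality, factor $i\ge1$ at $\sqrt g\,u$ equals factor $i-1$ at $u$, and every factor lies in $[1,G]$.

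The last step ends at $t=\varepsilon g^{(h-1)/2}G^{1/\kappa}$. Put $t=0$ if $h=0$. When $h\ge1$, the definition of $h$ gives

$$
(h-1)(1+\delta-\mu)+(1-\mu)_+<\eta .
$$

Thus, for all sufficiently small $\gamma$ and large $\kappa$,

$$
t\le1,\qquad nt^2\le q^3m/2,\qquad \varphi(u)=Vu^2\ \text{ for }u\ge t, \tag{7}
$$

where $V=\varphi(1)=\varepsilon^{-2}G^h$.

The **potential** of a record is $\sum_a\varphi(\|x_a\|)$. An initial record has potential at most 1, and every closed record has potential at most $rV$. Below, $C$ denotes constants that may depend on the fixed parameters but not on $n$.

### A.3 One Session

A **session** is a record that grows by merging with closed records, one at a time and in an adaptively chosen order. We say that it *absorbs* them. Its *inputs* are their slots, with the scores they had when absorbed.

To **close** a session, the observer checks a condition given in the next proof and halts if it fails. It then restricts the session to at most $r$ slots and tests every kept slot whose score exceeds 1. Unless it halts, the result is a closed record.

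**Lemma A.2.** *Fix a constant $A$. Suppose that $\sigma\in(0,\ell^{-2}]$ and $\Lambda$ are determined when a session starts, and that its inputs always satisfy*

$$
\sum_a\|x_a\|^2\le qm\sigma^2,\qquad \Phi_{\rm in}:=\sum_a\varphi(\|x_a\|)\le\Lambda. \tag{8}
$$

*Given the history at the start, and for any rule selecting the kept slots:*

*(a) the probability of halting while closing this session is at most $n^{-A}+C\Lambda/(mV)$;*

*(b) the potential $\Phi_{\rm out}$ of the resulting record satisfies*

$$
\mathbb E(\Phi_{\rm out}-\Phi_{\rm in})_+\le C\Lambda/\ell+C\ell^{2P}r\varphi(\sigma),
$$

*where $\Phi_{\rm out}=0$ if no closed record results.*

**Proof.** Call an input *large* if $\|x_a\|>\sigma$, and *small* otherwise. By (8), there are at most $qm$ large inputs, and their values $\|x_a\|$ sum to at most $qm\sigma$. Let $B_j$ be the total score of the large inputs labeled $j$.

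Before each absorption, condition on the history and on the true labels of the session's earlier inputs. These conditionings form a filtration. Because current records are independent, the next record still has law (3).

*Small inputs.* For an absorbed record $c$, let $\xi_{c,j}$ be the score of its small slot labeled $j$, or $0$ if there is none. For all $j\ne1$, the conditional mean of $\xi_{c,j}$ is

$$
\nu_c=\sum_{a\in c\text{ small}}\frac{x_a(1-\pi_a)}{m-1}.
$$

By (5) and Cauchy–Schwarz, the conditional mean for $j=1$ differs from $\nu_c$ by at most

$$
\frac1{m-1}\sum_{a\in c\text{ small}}|x_a|\,|m\pi_a-1|\le\frac8{m-1}\sum_{a\in c}\|x_a\|^2 .
$$

These differences sum to at most $16q\sigma^2\le\sigma$. Hence $S_j=\sum_c(\xi_{c,j}-\nu_c)$ is within $\sigma$ of a martingale with increments bounded by $2\sigma$. By (4), its total conditional variance is at most $6q\sigma^2$.

Freedman's inequality (1975) states that a martingale starting at zero, with increments bounded by $L$ and total conditional variance at most $v$, reaches absolute value $u$ with probability at most $2\exp(-u^2/(2v+2Lu))$. Therefore $\max_j|S_j|\le\sigma\ell$, except with probability $me^{-\Omega(\ell)}$.

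*Large inputs.* By (4), from any time onward, the conditional probability that another large input receives a given label is at most $6q$. The probability that some label receives at least $C_0$ large inputs is thus at most $m(6q)^{C_0}$.

The condition checked at closing is that $\max_j|S_j|\le\sigma\ell$ and that no label has more than $C_0$ large inputs. For a large constant $C_0$, it fails with probability at most $n^{-A}$. It is symmetric in the labels, so the revealed equalities determine it. Checking it therefore preserves the invariant. Assume from now on that it holds.

*Restriction.* Put $T_j=X_j-\sum_c\nu_c=S_j+B_j$. Since $T_j\le C_0+1$,

$$
|e^{T_j}-1|\le C\Big(\sigma\ell+\sum_{a\text{ large},\ y_a=j}\|x_a\|\Big).
$$

The average of $e^{T_j}$ over any $m-|K|\ge m/2$ labels is consequently $1+O(\sigma\ell)$. By Lemma A.1, a kept slot labeled $j$ receives the score

$$
B_j+O(\sigma\ell). \tag{9}
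$$

*Part (a).* If a test halts, (9) gives $B_1>1/2$. Some input labeled 1 then has score at least $1/(2C_0)$. By (6), every input with such a score has potential at least $V/C$, so there are at most $C\Lambda/V$ of them. Now apply (4).

*Part (b).* Tests leave $\|x\|$ unchanged. Considering the cases $v\le u/\ell$ and $v>u/\ell$ in (6) gives

$$
\varphi(u+v)\le(1+1/\ell)^P\varphi(u)+(1+\ell)^P\varphi(v).
$$

At most $r$ slots are kept, so (9) yields

$$
\Phi_{\rm out}\le(1+C/\ell)\sum_j\varphi(\|B_j\|)+C\ell^{2P}r\varphi(\sigma).
$$

Let $Z$ be the sum of $\varphi(\|x_a\|)+\varphi(\|x_{a'}\|)$ over unordered pairs of large inputs with equal labels. No label has more than $C_0$ large inputs, so subadditivity and (6) give $\sum_j\varphi(\|B_j\|)\le\Phi_{\rm in}+CZ$.

Slots of one record never share a label. Any other pair matches with conditional probability at most $6/m$ when its later member is absorbed. Thus $\mathbb EZ\le(6/m)\cdot qm\cdot\Lambda\le\Lambda/\ell$, which proves (b). ∎

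### A.4 Simulating the Tree

The observer gives each closed record a **budget** at least equal to its potential. The **load** of a session is the total budget it has absorbed. Its **rank** is $\lceil\log_2(\text{load})\rceil$.

Between calls, each unconsumed list has its own session, whose slots cover the list's rows. Closing that session keeps exactly the slots of those rows. Initially, each row starts a session with budget 1.

When the planner makes a call, the observer designates an input of greatest load as the *main* input. It closes the sessions of all other inputs. A session of load $\lambda$ closes with budget $\max(\lambda,\Phi_{\rm out})$. The observer then proceeds as follows.

1. If the main session can absorb these records without changing its rank, it does so.
2. Otherwise the observer closes the main session too, and a new session absorbs all the records.
3. If the new session in step 2 has load greater than $4rV$, it is **overloaded**. It is closed as soon as the planner selects the output list. The resulting record receives budget $rV$ and starts another session by itself.

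In every case, the merges reveal the answer to the call, and the output list takes over the resulting session. At the end, the observer closes the session containing the planner's answer. By (4),

$$
\Pr(\text{success})\le\Pr(\text{halt})+6/m. \tag{10}
$$

**Regular sessions.** Call a session *regular* if it is not overloaded. Its rank $i$ is determined by its first group of records and never changes afterward. Put $\Lambda=2^i$. Then its load lies in $(\Lambda/2,\Lambda]$, and $1\le\Lambda\le8rV$. The calls feeding it lie on one path of the tree, so it has at most $nd$ inputs.

Define $\tau$ by $\varphi(\tau)=\Lambda/(nd)$, and let $\sigma=\sqrt g\,\tau$. Splitting the inputs at $\tau$ and using the monotonicity of $\varphi(u)/u^2$ gives

$$
\sum_a\|x_a\|^2\le nd\,\tau^2+\frac{\tau^2\Lambda}{\varphi(\tau)}=2nd\,\tau^2=qm\sigma^2 .
$$

By (6),

$$
r\varphi(\sigma)\le\frac{rgG\Lambda}{nd}=2q\Lambda .
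$$

It follows that $\varphi(\sigma)\le16q\,\varphi(1)$, and so $\sigma\le(16q)^{1/P}\le\ell^{-2}$. Lemma A.2 applies. Define the session's *growth* as its closing budget minus its load, or zero if no closed record results. Since $\Phi_{\rm in}$ is at most the load and $q\ell^{2P}\le1/\ell$, the expected growth is at most $C\Lambda/\ell$.

**Overloaded sessions.** Such a session has at most $n$ inputs. If its load $\lambda$ exceeds $q^3mV/2$, the observer halts outright. Otherwise (7) gives

$$
\sum_a\|x_a\|^2\le nt^2+\lambda/V\le q^3m,
$$

and Lemma A.2 applies with $\sigma=q$ and $\Lambda=\lambda$. In both cases, the halting probability is at most $n^{-A}+C\lambda/(q^3mV)$.

### A.5 Accounting

We may assume $N\le mV$. There are at most $Nd$ calls, and hence polynomially many sessions. Choose $A$ so that the terms $n^{-A}$ sum to $o(1)$.

Up to the time the observer stops, let $R$ be the total load of regular sessions, $U$ the total load of overloaded sessions, and $\Gamma$ the total growth. All three are bounded. Summing the conditional estimates above gives

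$$
\mathbb E\Gamma\le\frac C\ell\,\mathbb ER,\qquad \Pr(\text{halt})\le o(1)+\frac{C\,\mathbb E(R+U)}{q^3mV}. \tag{11}
$$

Join each regular session to the session that absorbs its closed record, if there is one. This forms a forest in which overloaded sessions are roots. Ranks strictly increase along its edges. For a main input, this is the condition for step 2. For any other input, the absorbing session has at least twice its load.

Apart from growth, budget enters the forest only from initial rows and from step 3. These sources total at most $N+U/4$. The load of a session is the sum of the sources in its subtree and the growth of its proper descendants.

Overloaded sessions have disjoint subtrees. So do regular sessions of equal rank, and there are $O(\log n)$ regular ranks. Therefore

$$
U\le N+U/4+\Gamma,\qquad R\le C\log n\,(N+U/4+\Gamma).
$$

Since $\ell\ge\log^2n$, these inequalities and (11) imply $\mathbb E(R+U)\le CN\log n$. By (10) and (11),

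$$
\Pr(\text{success})\le o(1)+\frac{CN\log n}{q^3mV}=o(1)+\frac{CN\,n^{(2h+3)\gamma}\log n}{m\varepsilon^{-2}(m/r)^h}.
$$

The constant $\gamma$ can be arbitrarily small, which proves the lower bound. ∎

## Appendix B. The Lower Bound in Theorem 2

Use distribution (2), and take the planner to be deterministic. Simulate every call by pairwise comparisons, so that each row is compared at most $D=nd$ times. Choose a constant $\gamma>0$ with $m\ge n^{4\gamma}D$ for large $n$, and put

$$
s=\Big\lfloor\min\Big(\frac{\gamma\log n}\varepsilon,\ n^\gamma\Big)\Big\rfloor,\qquad a=\gamma\log_2n,\qquad \pi=\frac{2n^\gamma}m .
$$

A *component* is a maximal set of rows connected by positive comparisons. Skip comparisons within a component, and stop if a component reaches size at least $s$.

Before stopping, a component of size $k<s$ is known to differ from at most $sD\le m/2$ others. Condition on the history and on the labels of all other components. At least $m/2$ labels remain available to it, each with relative weight between $1$ and $(1+\varepsilon)^k\le n^\gamma$. As in the standard argument for random colorings of bounded-degree graphs, each label has conditional probability at most $\pi$. Thus each comparison is positive with conditional probability at most $\pi$. An answer given before stopping is also correct with conditional probability at most $\pi$.

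Suppose a component has $k$ rows with $u\le kD$ unused comparisons in total. Give it the potential

$$
\Psi=k^{a-1}(k+u/D)\in[k^a,\,2k^a].
$$

Consider a comparison whose larger component has size $k$. Using the comparison lowers the total potential by at least $k^{a-1}/D$. A positive answer then raises it by at most $2(2k)^a$. The expected change is at most

$$
\frac{k^{a-1}}D\big(2^{a+1}\pi sD-1\big)\le\frac{k^{a-1}}D\big(4n^{-\gamma}-1\big)\le0 .
$$

The total potential is therefore a nonnegative supermartingale starting at $2N$. Stopping requires potential at least $s^a$, so

$$
\Pr(\text{success})\le\pi+2N/s^a .
$$

Success probability $2/3$ requires $N\ge s^a/4=n^{\gamma\log_2s}/4$. Finally, $\varepsilon^{-1}\le n^{O(1)}$ implies $\log s=\Theta(\log(\varepsilon^{-1}\log n))$. ∎
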